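# The Price of Unknown Group Label Noise for Worst-Group Accuracy with Symmetric Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Downsampling and upweighting lose worst-group accuracy (WGA) when domain labels are noisy. We show that this loss is avoidable when the groups are centrally symmetric with a common covariance, even if their shapes are unknown and different. Class and domain labels may be corrupted jointly by an unknown invertible matrix $T$, provided that the noise depends only on the group and the true class remains the likeliest report. Assume bounded sixth moments, and that class and domain are linearly decodable from the group means. Then a spectral method with no clean data and no hyperparameters comes within $\varepsilon$ of the best linear classifier in dimension $m$ from $O(m/(\sigma\varepsilon)^2)$ samples, where $\sigma$ is the least singular value of $T$.

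We then determine the optimal dependence on $T$. For two classes of smooth sub-Gaussian groups with bounded, affinely independent means, and for large $m$ and small $\varepsilon$, the sample complexity has order $m/(\tau\varepsilon)^2$, whether or not $T$ is known. Here $\tau$ is an explicit ratio of products of minors of $T$, and it can be arbitrarily larger than $\sigma$. In this regime, symmetric domain noise costs a constant factor with two domains and a factor of order $\sigma^{-2}$ with three or more.

## 1 Introduction

Last layer retraining (LLR) fits a new linear classifier to a frozen representation. It is often used to raise the accuracy of the worst group, where a group is a pair of a class and a domain. The standard corrections, downsampling (DS) and upweighting (UW), balance the groups according to their annotations.

Stromberg et al. (2024a) studied these corrections under annotation errors, modeling the groups as symmetric distributions with a common covariance. In their analysis, the WGA of DS and UW falls to that of empirical risk minimization as domain noise grows. Their remedy, RAD, discards the training annotations and is tuned on a clean holdout. It has no formal guarantee. They ask how to identify more than two kinds of subpopulation, how to dispense with the holdout, and how to handle class and domain noise together.

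We answer these questions in a model that contains theirs, up to moment and nondegeneracy conditions. We also find how much accuracy the noise itself must cost, for any method.

### 1.1 Our Contributions

**Unknown noise can be removed.** For symmetric groups, Stein's identity holds for quadratic test functions. This reduces estimation of the noise matrix to least squares and one eigendecomposition. Under Assumptions 3.1–3.3, the resulting signed weights attain the optimal WGA at the parametric rate, for any number of groups and any family of classifiers of finite VC dimension (Theorem 3.4).

**Inverting the noise matrix is not optimal.** Reflecting the data gives a second set of equations for the same groups. As a result, the annotation only has to distinguish groups within each half of some bipartition. We quantify this by a number $\tau(T)$. Under Assumptions 3.6 and 3.7 as well, a reflection-based augmentation has leading sample cost $\tau(T)^{-2}$ (Theorem 3.8).

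**The cost $\tau(T)^{-2}$ is necessary.** For two classes and every admissible $T$, we prove a matching lower bound for linear classifiers. It holds even if the learner knows $T$, the priors, the means and the covariance (Theorem 3.9).

### 1.2 Related Works

With a known noise matrix, signed weights give unbiased losses (Natarajan et al., 2013; Patrini et al., 2017). These weights have size of order $1/\sigma$. Wang et al. (2020) and Celis et al. (2021) enforce fairness with noisy protected attributes, given information about the noise. Stromberg et al. (2024b) and Jo et al. (2026) develop methods for WGA under class label noise.

An unknown noise matrix is usually identified through irreducibility or related conditions on the posterior (Scott et al., 2013; Katz-Samuels et al., 2019; Li et al., 2021), or through a Gaussian model (Lawrence and Schölkopf, 2001). Sohoni et al. (2020) obtain worst-group guarantees without annotations by fitting a Gaussian mixture.

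Three of our tools have clear precedents. Recovering mixture parameters from eigenvectors of moment matrices follows Anandkumar et al. (2012) and Hsu and Kakade (2013). Bordes et al. (2006) and Hunter et al. (2007) use symmetry to identify mixtures of translates of one unknown law, and our reflection series extends the two-component inversion formula of the former. The stacked matrix behind $\tau$ is the usual linear representation of a matroid union; see Edmonds (1965) for partitions into independent sets.

**Our work** lets every group have its own unknown shape, and needs no anchor points or clean labels. To our knowledge, the quantity $\tau(T)$ and the matching bounds are new.

## 2 Problem Setup

Let $X\in\mathbb R^m$ be the representation and $G=(Y,D)\in\mathcal Y\times\mathcal D$ the group. There are $k\ge2$ groups. Group $g$ has class $y(g)$, prior $\pi_g$, law $P_g$ and mean $\mu_g$. For a classifier $\theta:\mathbb R^m\to\mathcal Y$, define

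$$A_g(\theta)=P_g(\theta(X)=y(g)),\qquad \mathrm{WGA}(\theta)=\min_g A_g(\theta).$$

We fix a family $\Theta$ such that, for each $y$, the sets $\{\theta=y\}$ have VC dimension at most $V\ge1$ and satisfy the usual measurability conditions. For binary linear classifiers, $V=m+1$. The *excess* of $\hat\theta$ is $\sup_{\theta\in\Theta}\mathrm{WGA}(\theta)-\mathrm{WGA}(\hat\theta)$.

The learner sees $n$ independent copies of $(X,\tilde G)$, where $\tilde G=(\tilde Y,\tilde D)$ is a noisy group label.

### 2.1 Data Augmentation

Our augmentations allow negative weights, and they may add translated or reflected copies of an example. Each produces estimates $\hat A_g(\theta)$, and we return a maximizer of $\min_g\hat A_g$. Its excess is at most $2\sup_{g,\theta}|\hat A_g(\theta)-A_g(\theta)|$.

### 2.2 Group Noise

We assume that $P(\tilde G=a\mid G=g,X)=T_{ag}$ for a $k\times k$ matrix $T$, and write $W=T\operatorname{diag}(\pi)$. Singular values are denoted $s_1\ge\dots\ge s_k$, and $\sigma=s_k(T)$.

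*Symmetric domain noise* keeps the class and, with probability $p<1-1/|\mathcal D|$, replaces the domain by a uniformly chosen other domain. In this case $\sigma=1-p|\mathcal D|/(|\mathcal D|-1)$.

## 3 Theoretical Guarantees

One number $B\ge10$ collects the constants of the model. Our algorithms do not need to know it.

**Assumption 3.1.** Under $P_g$, the vectors $X-\mu_g$ and $\mu_g-X$ have the same law. All groups have the same covariance $\Sigma\succ0$. Moreover, $\pi_g\ge1/B$, and $\mathbb E_{P_g}\langle u,X-\mu_g\rangle^6\le B^6(u^\top\Sigma u)^3$ for all $u$.

We write $\|v\|=(v^\top\Sigma^{-1}v)^{1/2}$ for $v\in\mathbb R^m$, and use $|\cdot|$ for the Euclidean norm. A *decoder* for a set of groups is an affine function $u^\top x+b$, with $u^\top\Sigma u\le B^2$, that equals $1$ at the means of those groups and $0$ at the other means.

**Assumption 3.2.** Every class and every domain has a decoder.

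This condition concerns only the means, so the groups may overlap heavily. For suitable $B$, it holds for the parallelogram of means in Stromberg et al. (2024a) whenever the two sides are linearly independent.

**Assumption 3.3.** $T$ is invertible and $T_{gg}\ge1/B$ for all $g$. For every $y\ne y(g)$,
$$P(\tilde Y=y(g)\mid G=g)\ge P(\tilde Y=y\mid G=g)+1/B.$$

**Theorem 3.4.** *Under Assumptions 3.1–3.3, there is an absolute constant $C$ such that the following holds with probability at least $1-1/B$ whenever $n\ge B^Cm/\sigma^2$. Algorithm 1 returns a matrix $K$ and a class for each row. After reordering the rows, the classes are correct and*
$$\|KW-I\|_{\rm op}\le\frac{B^C}{\sigma\sqrt n}.$$
*The resulting classifier has excess at most $B^C\sigma^{-1}\sqrt{V/n}$.*

*Proof Sketch.* A linear probe reduces the data to fewer than $k$ dimensions. There, Stein's identity gives a linear system for a matrix whose left eigenvectors are the rows of $W^{-1}$. The decoders make the system well conditioned. See Appendix A.

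This matches the guarantee for signed weights with known $T$. To do better, we need a different measure of the noise.

**Definition 3.5.** For a real $k\times k$ matrix $S$, let
$$\rho_j(S)=\max\,\lvert\det S_{R,I}\,\det S_{R',J}\rvert .$$
The maximum is over *disjoint* column sets with $|I|+|J|=j$, and over arbitrary row sets with $|R|=|I|$ and $|R'|=|J|$. An empty determinant equals $1$. If $\rho_k(S)>0$, put
$$\tau(S)=\rho_k(S)/\rho_{k-1}(S).$$

Thus $\rho_k(S)>0$ exactly when the columns split into two linearly independent sets. We write $\tau=\tau(T)$. Lemma B.1 shows that, with constants depending only on $k$,
$$c\,\sigma\le\tau\le C\,s_{\lceil k/2\rceil}(T).\tag{1}$$

**Assumption 3.6.** The means satisfy $\|\mu_g-\mu_h\|\le B$. Each $P_g$ has a density $p_g$, and for all $u,v$,
$$\mathbb E_{P_g}e^{\langle u,X-\mu_g\rangle}\le e^{B^2u^\top\Sigma u/2},\qquad \int\big(\sqrt{p_g(x+v)}-\sqrt{p_g(x)}\big)^2dx\le B^2\|v\|^2 .$$

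The last condition holds if the Fisher information for location is at most $4B^2\Sigma^{-1}$.

**Assumption 3.7.** Every single group has a decoder, so the means are affinely independent. If $k=2$, then also $|\pi_1-\pi_2|\ge1/B$.

**Theorem 3.8.** *Under Assumptions 3.1–3.3, 3.6 and 3.7, there is a constant $C_B$, depending only on $B$, with the following property. If $\varepsilon\in(0,1)$ and*
$$n\ge C_B\left(\frac{V+m+\sigma^{-2}}{\tau^2\varepsilon^2}+\frac m{\sigma^2}\right),$$
*then with probability at least $1-1/B$, Algorithm 2 estimates all $A_g(\theta)$ to within $\varepsilon/2$, up to reordering the groups. Its classifier then has excess at most $\varepsilon$.*

*Proof Sketch.* The reflection of a symmetric law is one of its translates. The observed laws and their reflections therefore give $2k$ linear equations whose coefficients are translation operators. We apply Cramer's rule and invert the determinant by a geometric series around its largest monomial. See Appendix B.

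**Theorem 3.9.** *Let $|\mathcal Y|=2$ and let $\Theta$ be the linear classifiers. There are $B_0,m_0,\varepsilon_0>0$, depending only on $k$, such that the following holds for $B\ge B_0$, $m\ge m_0$ and $\varepsilon\le\varepsilon_0$. Fix any priors that are at least $1/B$ and any $T$ satisfying Assumption 3.3. Suppose a learner outputs a linear classifier of excess at most $\varepsilon$, with probability at least $1/2$, for all group laws satisfying Assumptions 3.1, 3.2, 3.6 and the decoder condition of Assumption 3.7. Then*
$$n\ge c_B\,\frac{m}{\tau^2\varepsilon^2},$$
*where $c_B>0$ depends only on $B$. This holds even if the learner is given $T$, the priors, the means and $\Sigma$.*

*Proof Sketch.* The cofactors from Cramer's rule give a symmetric perturbation of the groups that the noise shrinks by a factor $\tau$. We hide the best direction for a classifier in this perturbation. See Appendix C.

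For $m\ge\sigma^{-2}$ and $\varepsilon\le\sigma$, the last two theorems match up to constants depending only on $B$. The next corollary does not need affine independence, so it covers parallelogram means.

**Corollary 3.10.** *Consider symmetric domain noise of unknown level, under Assumptions 3.1, 3.2 and 3.6.*

1. *Suppose $|\mathcal D|=2$, and that in each class the two domain proportions differ by at least $1/B$. Then excess $\varepsilon$ is attainable with probability $1-1/B$ from $C_B\big((V+m+\sigma^{-2})/\varepsilon^2+m/\sigma^2\big)$ samples.*
2. *Suppose $|\mathcal D|\ge3$ and $|\mathcal Y|=2$, with $B,m,\varepsilon$ as in Theorem 3.9. Then the sample complexity for linear classifiers has order $m/(\sigma\varepsilon)^2$ at every noise level.*

The proof is in Section 5.1.

## 4 Spectral Upweighting and Reflection Augmentation

Split the sample into five equal parts. "Quadratic" means a polynomial of degree at most two, and the norm of a polynomial is the Euclidean norm of its coefficients.

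**Algorithm 1 (Spectral Upweighting).**

1. On part 1, regress each $\mathbb 1\{\tilde G=a\}$ on $(1,X)$ by least squares. Choose a basis $1,F_1,\dots,F_s$ for the span of the fitted functions that is orthonormal on part 2.
2. For a polynomial $q$ on $\mathbb R^s$, let $\hat b(q)\in\mathbb R^k$ list the averages of $q(F(X))\mathbb 1\{\tilde G=a\}$ on part 3. With $\psi$ ranging over monomials of degree at most two, put $H=\big(\sum_\psi\hat b(\psi)\hat b(\psi)^\top\big)^{-1/2}$ and $\beta=H\hat b$.
3. Draw a uniform unit vector $u\in\mathbb R^s$. Find $N\in\mathbb R^{k\times k}$ and $v\in\mathbb R^s$ minimizing
$$\sum_\psi\big|\beta(\langle u,\cdot\rangle\psi)-N\beta(\psi)-\beta(\partial_v\psi)\big|^2 .$$
4. Scale the left eigenvectors $l_g$ of $N$ so that $l_g^\top\beta(1)=1$. Let $K$ have rows $l_g^\top H$, and put $\hat W=K^{-1}$. Give row $g$ the class $\hat y(g)$ that maximizes $\sum_d\hat W_{(y,d),g}$ over $y$.
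5. Let $\hat A_g(\theta)$ be the average of $K_{g\tilde G}\mathbb 1\{\theta(X)=\hat y(g)\}$ on part 5.

Step 3 is ordinary least squares, so the weights are computed in polynomial time.

To see why reflections help, consider $Q=\pi_1P_1+\pi_2P_2$. Subtracting from $Q$ its reflection about $\mu_2$ removes $P_2$. What remains is $\pi_1$ times the difference between $P_1$ and a translate of $P_1$, and a telescoping sum recovers $P_1$. Lemma B.2 constructs the corresponding operator $\mathcal R_g$ for a general noise matrix.

**Algorithm 2 (Reflection Augmentation).**

1. Run steps 1–4 of Algorithm 1.
2. Let $q_g$ be the quadratic of least norm such that $K\hat b(q_g)$ is the $g$th basis vector and $\nabla q_g(F)$ averages to zero on part 3. On part 4, compute $\hat\mu_g=\sum_iX_i\,q_g(F(X_i))\big/\sum_iq_g(F(X_i))$.
3. Build $\mathcal R_g$ from $\hat W$ and $(\hat\mu_j)$. For the function $\ell$ in Lemma B.2, take the admissible affine function of $F$ of least norm.
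4. Let $\hat A_g(\theta)$ be the average of $(\mathcal R_g\mathbb 1\{\theta=\hat y(g)\})(X,\tilde G)$ on part 5.

If a step is undefined, the output is arbitrary.

## 5 Examples

### 5.1 Values of $\tau$

Here class labels are clean, and $\asymp$ hides constants depending on $k$.

**Two domains.** Splitting the groups by domain gives $\rho_k(T)\ge2^{-k}$. Hadamard's inequality gives $\rho_{k-1}(T)\le1$. With (1), this shows that $\tau\asymp1$ for all $p<1/2$.

**Three or more domains.** Fewer than half of the singular values exceed $\sigma$, so (1) gives $\tau\asymp\sigma$.

*Proof of Corollary 3.10.* For part 1, each class receives at least $n/(2B)$ examples with probability at least $1-1/(2B)$. Each class is a two-group problem satisfying Assumption 3.7. Apply Theorem 3.8 within each class, with $2B^2$ in place of $B$, and take a union bound. Part 2 follows from Theorems 3.4 and 3.9. ∎

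**Several binary attributes.** Let $D\in\{0,1\}^r$, with each bit flipped independently with probability $p<1/2$. Then
$$\sigma=(1-2p)^r,\qquad \tau\asymp(1-2p)^{\lfloor r/2\rfloor}.$$
Indeed, put $j=\lfloor r/2\rfloor$. The upper bound is (1). For the lower bound, let $\Pi$ project onto polynomials of degree at most $j$ within each class, so that $|Tx|\ge(1-2p)^j|\Pi x|$. These polynomials interpolate any function on a Hamming ball of radius $j$, and two such balls cover the cube. Hence $\rho_k(\Pi)>0$, and Lemma B.1(c) applies.

### 5.2 Importance of the Assumptions

The noise matrix is not identifiable in general if symmetry, common covariance or decodability is dropped. Take groups $N(0,1)$, $N(1,1)$ and, in the last row, $N(2,1)$. Let the laws given the noisy labels be their mixtures with the following weights.

| Mixture weights | The only one of the three properties that fails |
|---|---|
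| $(\frac34,\frac14),\ (\frac14,\frac34)$ | symmetry |
| $(1,0),\ (\frac12,\frac12)$ | common covariance |
| $(\frac12,\frac12,0),\ (\frac18,\frac34,\frac18),\ (0,\frac12,\frac12)$ | decodability |

Without that property, the mixtures could themselves be the true groups, observed with no noise.

## 6 Discussion

In this model, the bias of DS and UW under noise is a property of those methods. The noisy sample determines every group, and it does so without a clean holdout. The unavoidable cost is in sample size.

The number of domains matters in a way that binary benchmarks cannot show. With two domains, our method needs the annotation's signal only to locate the group means and estimate $W$, and the noise level drops out of the leading term. With three, it multiplies the leading term. It remains open whether the lower-order terms in Theorem 3.8 are optimal, and what replaces $\tau$ for general affinely dependent means.

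## 7 Broader Impacts and Limitations

The guarantees need exact symmetry, a common covariance, and noise that is independent of the features given the group. Learned representations need not satisfy these conditions, and we report no experiments. The constant $C_B$ is not claimed to be polynomial in $B$. As with clean labels, the final maximization of an empirical zero-one objective can be computationally hard.

The results also show that randomizing sensitive labels does not conceal group distributions, even when the randomization mechanism is secret.

## A Proof of Theorem 3.4

The proof has three steps:

1. The features $F$ approximately preserve every decoder (Lemma A.1).
2. Stein's identity then gives a well-conditioned linear system (Lemma A.2).
3. The eigenvectors of its solution give the weights.

In this appendix, $O(\cdot)$ hides fixed powers of $B$. Note that $k\le B$ and $s\le k-1$. We allow each probabilistic step a failure probability of $1/(10B)$. Put
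$$\delta=\frac1{\sigma\sqrt n},\qquad \kappa=\sqrt m\,\delta .$$
By the choice of $n$, both are smaller than any required fixed power of $1/B$.

We use two published facts.

- Let $Z\in\mathbb R^t$ satisfy $\mathbb EZZ^\top=I$ and $\mathbb E\langle u,Z\rangle^4\le h^2|u|^4$ for all $u$. If $n\ge Ch^2(t+\ln(2/\alpha))$, its empirical second moment matrix is at least $I/2$ with probability at least $1-\alpha$ (Oliveira, 2016).
- For a fixed function $w$ and a class of sets $E$ of VC dimension at most $V$,
$$\mathbb E\sup_E\big|(\mathbb P_n-\mathbb P)(w\mathbb 1_E)\big|\le C\|w\|_{L^2}\sqrt{V/n},\tag{2}$$
where $\mathbb P_n$ is the empirical measure (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

By Assumption 3.1, $\|f(X)\|_{L^6}=O(\|f(X)\|_{L^2})$ for every affine $f$.

**Lemma A.1.** *Outside the allowed failure events, the second moment matrix of $(1,F)$ lies between $I/2$ and $2I$. Moreover, for every decoder there is an affine function of $F$, of norm $O(1)$, that agrees with it at all group means up to $O(\kappa)$.*

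*Proof.* Let $f_a$ and $\phi_g$ be the $L^2$ projections of $\mathbb 1\{\tilde G=a\}$ and $\mathbb 1\{G=g\}$ onto the affine functions of $X$. Then $f_a=\sum_gT_{ag}\phi_g$.

Let $Z$ be an orthonormal basis of the affine functions. The coefficient error of the fitted function $\hat f_a$ is the inverse empirical Gram matrix applied to the average of $Z(\mathbb 1\{\tilde G=a\}-f_a)$. This vector is centered and has second moment $O(m)$. The first fact and Markov's inequality give $\|\hat f_a-f_a\|_{L^2}=O(\sqrt{m/n})$.

Inverting $T$, each $\phi_g$ is within $O(\kappa)$ of $\mathcal U=\operatorname{span}(\hat f_a)$. This space contains $1=\sum_a\hat f_a$. Let $\xi$ be a decoder and $\xi'$ its projection onto $\mathcal U$. Since $\|\xi\|_{L^2}=O(1)$ and $\xi-\xi'\perp\mathcal U$,
$$\pi_g(\xi-\xi')(\mu_g)=\langle\xi-\xi',\phi_g\rangle=O(\kappa).$$

Finally, $\dim\mathcal U\le k$. By Chebyshev's inequality, the Gram matrix on part 2 of an orthonormal basis of $\mathcal U$ is within $1/2$ of $I$. This proves the first claim, which also bounds the coefficients of $\xi'$. ∎

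Condition on $F$. Within group $g$, it is symmetric about $\nu_g=F(\mu_g)=O(1)$, with a common covariance $\Gamma\preceq2I$. Let $e(q)=(\mathbb E_{P_g}q(F))_g$. Expand a quadratic $q$ around $\nu_g$. Third central moments vanish, so
$$e(\langle u,\cdot\rangle q)=\Lambda\,e(q)+e(\partial_{\Gamma u}q),\qquad \Lambda=\operatorname{diag}(\langle u,\nu_g\rangle).\tag{3}$$

**Lemma A.2.** *For all $N$ and $v$,*
$$\|N\|_{\rm op}+|v|=O\Big(\max_\psi|Ne(\psi)+e(\partial_v\psi)|\Big).$$

*Proof.* Write $q(\nu)=(q(\nu_g))_g$. We have $e(\partial_vq)=(\partial_vq)(\nu)$, and $e(q)$ differs from $q(\nu)$ by the common constant $\frac12\operatorname{tr}(\Gamma\nabla^2q)$. Subtracting this constant from $q$, we may work with
$$L(q)=Nq(\nu)+(\partial_vq)(\nu).$$

Normalize $\|N\|_{\rm op}+|v|=1$. Let $\lambda$ be the operator norm of $L$, and let $\approx$ mean equality up to $O(\lambda+\kappa)$. Let $\xi_y$ and $\zeta_d$ be the approximate class and domain decoders from Lemma A.1.

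For $q=\xi_y(\xi_y-1)$, we have $q(\nu)\approx0$ and $\partial_vq(\nu_g)\approx\pm\partial_v\xi_y$. Hence $\partial_v\xi_y\approx0$, and likewise $\partial_v\zeta_d\approx0$.

For $q=\xi_y\zeta_d$, the vector $q(\nu)$ is approximately the basis vector of group $(y,d)$, and $(\partial_vq)(\nu)\approx0$. Hence $N\approx0$.

Taking $q$ to be each coordinate now gives $v\approx0$. Thus $1=O(\lambda+\kappa)$. Since $\kappa$ is small, $1=O(\lambda)$. ∎

**Completing the proof.** The mean of $\hat b(q)$ is $We(q)$, and $s_k(W)\ge\sigma/B$. By Chebyshev's inequality and the sixth moment bound,
$$\hat e:=W^{-1}\hat b=e+O(\delta)$$
on all monomials of degree at most three. Lemma A.2 therefore also holds for $\hat e$.

Taking $v=0$ shows that the matrix $\hat E$ with columns $\hat e(\psi)$ has $1/s_k(\hat E)=O(1)$. Put $R=HW$. Since $R\hat E\hat E^\top R^\top=I$, both $R$ and $R^{-1}$ have norm $O(1)$. Also $\beta=R\hat e$.

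By (3), the pair $(R\Lambda R^{-1},\Gamma u)$ has residual $O(\delta)$ in step 3, and so does the minimizer. Conjugate their difference by $R$ and apply Lemma A.2 to obtain
$$R^{-1}NR=\Lambda+O(\delta).$$

Any two of the $\nu_g$ are separated by an approximate decoder, so their distance is at least an inverse power of $B$. Since $u$ is uniform, the same is true of the gaps in $\Lambda$, outside an allowed failure event. The Gershgorin discs of $R^{-1}NR$ are then disjoint, so its eigenvalues are real and simple.

The eigenvector equation shows that $l_g^\top R$ is proportional to a vector within $O(\delta)$ of the $g$th basis vector. The normalization $l_g^\top R\,\hat e(1)=1$ fixes the factor at $1+O(\delta)$. Since $l_g^\top R$ is row $g$ of $KW$,
$$KW=I+O(\delta),\qquad \hat W=W+O(\delta),\qquad \|K\|_{\rm op}=O(1/\sigma).\tag{4}$$

In each column of $W$, the true class leads by at least $B^{-2}$, so the assigned classes are correct. Finally,
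$$\mathbb E\hat A_g(\theta)=\sum_h(KW)_{gh}P_h(\theta=y(g))=A_g(\theta)+O(\delta).$$
By (2) and Markov's inequality, the uniform fluctuation is $O(\sigma^{-1}\sqrt{V/n})$. ∎

## B Proof of Theorem 3.8

There are again three steps:

1. We show that $\tau$ is stable under perturbation (Lemma B.1).
2. We construct an unbiased estimator when $W$ and the means are known (Lemma B.2).
3. We estimate the means (Lemma B.3) and bound the effect of substituting estimates.

Constants depend only on $k$ in Lemmas B.1 and B.2, and only on $B$ afterwards.

For a real $k\times k$ matrix $S$ and commuting variables $z_1,\dots,z_k$, put
$$M_S(z)=\begin{pmatrix}S\\ S\operatorname{diag}(z)\end{pmatrix}.$$
Consider a minor with rows $R$ from the upper block and $R'$ from the lower block. By Laplace expansion, it equals
$$\sum\pm\det S_{R,I}\,\det S_{R',J}\;z^J,\qquad z^J=\prod_{j\in J}z_j,\tag{5}$$
where the sum is over partitions $I\sqcup J$ of its columns with $|J|=|R'|$. Each minor is thus multilinear and homogeneous. Moreover, $\rho_j(S)$ is the largest absolute coefficient among the $j\times j$ minors.

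**Lemma B.1.** *Suppose $\rho_k(S),\rho_k(S')>0$. Then:*

*(a) $c\,s_k(S)\le\tau(S)\le C\,s_{\lceil k/2\rceil}(S)$.*

*(b) $\tau(S')\ge c\,\tau(S)-C\|S-S'\|_{\rm op}$.*

*(c) If $|Sx|\ge\gamma|S'x|$ for all $x$, then $\tau(S)\ge c\gamma\,\tau(S')$.*

*Proof.* Draw the $z_j$ independently and uniformly from the unit circle. Let $f$ be multilinear with largest absolute coefficient $\rho>0$. Jensen's formula gives $\mathbb E\ln|a+bz_j|=\ln\max(|a|,|b|)$, so by induction $\mathbb E\ln|f|\ge\ln\rho$. Also $|f|\le2^k\rho$. Markov's inequality for $\ln(2^k\rho/|f|)$ shows that $|f|\ge2^{-9k}\rho$ with probability at least $0.9$.

By Cauchy–Binet, the largest $j\times j$ minor of a matrix is comparable to $s_1\cdots s_j$. Using $j=k$ and $j=k-1$, we obtain
$$c\,\tau(S)\le s_k(M_S(z))\le C\,\tau(S)$$
with probability at least $0.8$. Some $z$ satisfies this for both $S$ and $S'$, which gives (b) and (c).

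For (a), note that $s_k(M_S(z))\ge s_k(S)$. Also, $S$ is within $s_{\lceil k/2\rceil}(S)$ of a matrix of rank less than $k/2$, whose stacked matrix has rank less than $k$. ∎

**Lemma B.2.** *Let $S$ be a real matrix with $\rho_k(S)>0$. There is a set $J$ of groups with the following property. Fix points $\mu_j$, a group $g$, and an affine function $\ell$ with $\ell(\mu_j)=\mathbb 1_J(j)-\mathbb 1_J(g)$ for all $j$. These data determine an operator*
$$\mathcal R_gh(x,a)=\sum_{i\ge0}\sum_{\alpha\in\mathcal I_i}w_\alpha(x,a)\,h(\gamma_\alpha x),$$
*where each $\mathcal I_i$ is finite, each $\gamma_\alpha$ is a translation or a point reflection, and*
$$|w_\alpha(x,a)|\le\bar w_\alpha\mathbb 1\{|\ell(x)|\ge2i-2k\},\qquad\sum_{\alpha\in\mathcal I_i}\bar w_\alpha\le\frac{C\,2^{ki}}{\tau(S)}.\tag{6}$$
*For any laws $P_j$ symmetric about $\mu_j$ under which $\ell$ has all exponential moments, and any bounded $h$,*
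$$\sum_{a,j}S_{aj}\int\mathcal R_gh(x,a)\,dP_j(x)=\int h\,dP_g.\tag{7}$$

*Proof.* Put the origin at $\mu_g$, so that $\ell$ is linear. Let $z_j$ act on measures as translation by $-2\mu_j$, and let $\check Q$ denote the image of $Q$ under $x\mapsto-x$. Symmetry says that $\check P_j=z_jP_j$. With $Q_a=\sum_jS_{aj}P_j$, it follows that
$$M_S(z)P=\begin{pmatrix}Q\\ \check Q\end{pmatrix}.$$

Choose a $k\times k$ submatrix whose determinant contains a term $\pm\rho_k(S)z^J$. This defines $J$. By (5), the determinant is $\pm\rho_k(S)z^J(1-E)$, where
$$E=\sum_{J'\ne J,\ |J'|=|J|}c_{J'}\,z^{J'}z^{-J},\qquad |c_{J'}|\le1 .$$
The translation $z^{J'}z^{-J}$ increases $\ell$ by $2|J\setminus J'|\ge2$.

Multiplying the selected equations by the adjugate gives $(1-E)P_g=U$, where $U$ is a combination of translates of the $Q_a$ and $\check Q_a$. Its absolute coefficients sum to at most $k2^k/\tau(S)$. Each of its translations changes $\ell$ by at most $2k$.

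Let $\chi$ equal $1$, $\frac12$ or $0$ according as $\ell$ is negative, zero or positive. Put $h^\flat(x)=\chi(x)(h(x)+h(-x))$. By symmetry, $\int h\,dP_g=\int h^\flat dP_g$. For every $t$,
$$\int h^\flat dP_g=\sum_{i<t}\int h^\flat\,d(E^iU)+\int h^\flat\,d(E^tP_g).$$
The last term is at most $2\|h\|_\infty2^{kt}P_g(\ell\le-2t)$ in absolute value, which tends to zero.

The $i$th term of the sum is a combination of integrals $\int h^\flat(\pm x+v)\,dQ_a(x)$ with $\ell(v)\ge2i-2k$. Such an integrand vanishes unless $|\ell(x)|\ge2i-2k$. Collecting the integrands defines $\mathcal R_g$ and proves (6). Dominated convergence gives (7). ∎

**Lemma B.3.** *Outside the allowed failure events, $\max_g\|\hat\mu_g-\mu_g\|\le C(\delta+\sqrt{m/n})$.*

*Proof.* Apply Lemma A.1 to the decoders of single groups. The matrix of their values at the $\nu_h$ is close to $I$. Inverting it gives affine functions $\lambda_g$ of bounded norm with $\lambda_g(\nu_h)=\mathbb 1\{g=h\}$.

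We claim that the map $q\mapsto(e(q),\mathbb E\nabla q(F))$ on quadratics has a bounded right inverse. Linear functions realize every value of the second component. It therefore suffices to realize every value of the first while the second is zero.

The function $f_{gh}=\lambda_g/\pi_g-\lambda_h/\pi_h$ has mean zero. A product of two such functions thus has $\mathbb E\nabla q=0$. If $k\ge3$, take distinct $g,h,h'$. The product $f_{gh}f_{gh'}$ equals $\pi_g^{-2}$ at $\nu_g$ and vanishes at the other means. If $k=2$, then $f_{12}^2$ takes the values $\pi_1^{-2}$ and $\pi_2^{-2}$, which are separated by Assumption 3.7. In both cases, $e(q)$ and $q(\nu)$ differ by a common constant, and adding constants proves the claim.

By (4), the constraints in step 2 of Algorithm 2 perturb this map by $O(\delta)$. Hence $q_g$ exists and has bounded norm, with
$$e(q_g)_h=\mathbb 1\{g=h\}+O(\delta),\qquad \mathbb E\nabla q_g(F)=O(\delta).$$
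Let $L$ be the linear part of $F$. As in (3),
$$\mathbb E[(X-\mu_g)q_g(F)]=\sum_h\pi_h(\mu_h-\mu_g)\,e(q_g)_h+\Sigma L^\top\mathbb E\nabla q_g(F).$$
This has norm $O(\delta)$, because $L\Sigma L^\top=\Gamma\preceq2I$. Moreover, $\mathbb Eq_g(F)=\pi_g+O(\delta)$ and $\mathbb E[\|X-\mu_g\|^2q_g(F)^2]\le Cm$. Apply Chebyshev's inequality to the numerator and denominator of $\hat\mu_g-\mu_g$. ∎

**Completing the proof.** Since the priors are at least $1/B$, we have $\tau(W)\asymp\tau$. The choice of $n$ makes $\delta/\tau$ small. By (4) and Lemma B.1(b), $\tau(\hat W)\ge c\tau$.

The points $F(\hat\mu_j)$ are close to the $\nu_j$. Using the $\lambda_j$ again, the function $\ell$ in step 3 exists and has bounded norm.

Let $P_j'$ be $P_j$ translated to have center $\hat\mu_j$, with density $p_j'$. Identity (7) holds exactly for $\hat W$ and these laws. Under every $P_j$ and $P_j'$, the function $\ell$ has bounded mean and bounded sub-Gaussian constant. For $0\le h\le1$, (6) gives
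$$|\mathcal R_gh|\le\mathcal E:=C\tau^{-1}e^{k|\ell|},$$
and $\mathcal E$ has $L^2$ norm at most $C/\tau$ under all these laws. By Cauchy–Schwarz and Assumption 3.6,
$$\int\mathcal E\,|p_j-p_j'|\le\frac C\tau\|\hat\mu_j-\mu_j\|,\qquad \int|p_j-p_j'|\le C\|\hat\mu_j-\mu_j\|.$$
Replacing $(\hat W,P')$ by $(W,P)$ in (7), the bias of $\hat A_g(\theta)$ is therefore at most $C\tau^{-1}(\delta+\sqrt{m/n})$.

For the fluctuation, apply (2) to each term of $\mathcal R_g$. Composition with $\gamma_\alpha$ preserves VC dimension, so the expected supremum is at most
$$\frac C\tau\sqrt{\frac Vn}\;\sum_{i\ge0}2^{ki}\,P\big(|\ell(X)|\ge2i-2k\big)^{1/2}\le\frac{C'}\tau\sqrt{\frac Vn}.$$
By Markov's inequality, the total error is at most $C\tau^{-1}\sqrt{(V+m+\sigma^{-2})/n}\le\varepsilon/2$. ∎

## C Proof of Theorem 3.9

We build a problem whose optimal classifiers include a whole sphere of directions. We then favor one direction $\omega$ by a perturbation that is barely visible through the noise. Until the last step, constants depend only on $k$.

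**Step 1: an approximate kernel vector.** Choose $k-1$ rows of $M_W(z)$ that contain a minor with a coefficient $\pm\rho_{k-1}(W)$. Let $f_g(z)$ be the signed minor of these rows that omits column $g$, divided by $\rho_{k-1}(W)$.

The $f_g$ are multilinear and homogeneous of one common degree, with coefficients in $[-1,1]$. One of them, $f_{g_+}$, has a coefficient $\pm1$. Each entry of $M_W(z)f(z)$ is either zero or a $k\times k$ minor divided by $\pm\rho_{k-1}(W)$. Its coefficients are therefore at most $\tau(W)$ in absolute value.

Name the classes $\pm1$ so that $y(g_+)=1$, and choose a group $g_-$ in the other class.

**Step 2: the base problem.** Write $x=(t,u,w)\in\mathbb R\times\mathbb R^{k-2}\times\mathbb R^{m-k+1}$, and set $\mu_{g_\pm}=(\pm1,0,0)$. The other groups have means $(t_g,u_g,0)$. The $u_g$ are the standard basis vectors, $y(g)t_g\in[5,6]$, and the $t_g$ together with $1$ are linearly independent over $\mathbb Q$.

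Within each group, all coordinates are independent, and those of $(u,w)$ are normal with variance $1$. The centered first coordinate has law $\frac12N(-3,1)+\frac12N(3,1)$ in $g_\pm$ and $N(0,10)$ in the other groups. Call the densities $p_g$.

Consider any linear classifier. By symmetry, its smaller accuracy on $g_\pm$ is largest at intercept zero. This accuracy is at most $1/2$ unless the coefficient of $t$ is positive. Scale that coefficient to $1$, and let $r$ be the norm of the remaining coefficients. At intercept zero, both accuracies equal
$$\tfrac12\Phi(-2/\varsigma)+\tfrac12\Phi(4/\varsigma),\qquad\varsigma^2=1+r^2,$$
where $\Phi$ is the standard normal distribution function. The maximum $A^*\in(\frac12,\frac34)$ occurs at $\varsigma^2=6/\ln2$. Fix the corresponding $r\in(0,\sqrt8)$.

For a unit vector $\omega$, let
$$\theta_b=\operatorname{sign}(t+r\langle\omega,w\rangle+b).$$
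Then $\theta_0$ has accuracy $A^*$ on $g_\pm$, and accuracy above $\Phi(1)>0.84$ on the other groups.

**Step 3: the perturbation.** Let $\phi$ be the standard normal density of $w$, and let $\zeta$ be a smooth, compactly supported probability density in $u$. Let $\varphi\in C_c^\infty(\mathbb R)$ satisfy $\int\varphi=\int t\varphi=0$. Step 4 chooses $\varphi$ from a finite list. Put
$$s(x)=\varphi(t)\,\zeta(u)\tanh(\langle\omega,w\rangle)\,\phi(w).$$
With $(z_gh)(x)=h(x+2\mu_g)$ and $h^\vee(x)=h(-x)$, define
$$\Delta_g=f_g(z)s+\big(z_gf_g(z)s\big)^\vee,\qquad p_g^\omega=p_g+\eta\Delta_g .$$

The function $\Delta_g$ is even about $\mu_g$. It integrates every quadratic to zero, because $s$ does. The ratio $\Delta_g/p_g$ is a smooth, compactly supported function of $(t,u)$ times $\tanh\langle\omega,w\rangle$. It and its gradient are bounded independently of $m$.

For small $\eta$, the $p_g^\omega$ are therefore symmetric densities with unchanged means and covariance. Their sub-Gaussian constants and Fisher informations are bounded. The means are fixed and affinely independent. Thus the required assumptions hold for some $B_0(k)$.

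Since $W\Delta=Wf(z)s+(W\operatorname{diag}(z)f(z)s)^\vee$, Step 1 gives the pointwise bound
$$|(W\Delta)_a|\le C\,\tau(W)\,p_a .\tag{8}$$

**Step 4: the direction $\omega$ gains accuracy.** Let $\mathcal J(h)=\int h\,\mathbb 1\{\theta_0=1\}$. If $\int h=0$, then $\mathcal J(h^\vee)=-\mathcal J(h)$. The perturbation changes the accuracies of $\theta_0$ on $g_\pm$ by $\eta e_\pm$, where $e_\pm=\pm\mathcal J(\Delta_{g_\pm})$. Since $z_{g_-}=z_{g_+}^{-1}$,
$$e_++e_-=\mathcal J(Ls),\qquad L=(1-z_{g_+})\big(f_{g_+}+z_{g_+}^{-1}f_{g_-}\big).$$

View $L$ as a combination of translations of the $t$ axis. There, the only relation among the $z_g$ is $z_{g_+}z_{g_-}=1$. Distinct monomials of $f_{g_+}$ have equal degree, so they remain distinct. They cannot cancel against monomials of $z_{g_+}^{-1}f_{g_-}$, whose degree has the other parity. Hence $L\ne0$. As the coefficients range over all possibilities allowed in Step 1, $L$ ranges over a compact set of nonzero operators.

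Let $Z$ be standard normal and put $\Psi(t)=\mathbb E[\tanh(Z)\mathbb 1\{t+rZ>0\}]$. Then $\mathcal J(Ls)=\int\varphi\,L^*\Psi$, where $L^*$ is the adjoint. The function $\Psi$ is positive and integrable, so taking Fourier transforms shows that $L^*\Psi\ne0$. Since $L^*\Psi$ tends to zero at infinity, it is not affine. Some admissible $\varphi$ therefore gives $e_++e_->2$. By compactness, finitely many choices of $\varphi$ serve all $L$.

Under the perturbed laws, the accuracies of $\theta_b$ on $g_\pm$ are
$$A^*\pm c_0b+\eta e_\pm+O(b^2+\eta^2)$$
for a constant $c_0>0$. Take $b=\eta(e_--e_+)/(2c_0)$. For small $\eta$, the other groups keep accuracy above $0.8$, and so
$$\sup_\theta\mathrm{WGA}(\theta)\ge A^*+\eta/2 .\tag{9}$$

**Step 5: uncorrelated directions do not.** Let $\varrho$ be the cosine between $\omega$ and the $w$-coefficients of a linear classifier, with $\varrho=0$ if these vanish. For fixed $(t,u)$, the classifier depends on $w$ through one standard normal variable $Z$. Write $\langle\omega,w\rangle=\varrho Z+\sqrt{1-\varrho^2}\,Z'$ with $Z'$ independent of $Z$.

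Since $\tanh$ is odd and 1-Lipschitz, the conditional mean of $\tanh\langle\omega,w\rangle$ given $Z$ is at most $|\varrho Z|$ in absolute value. The perturbation thus changes each accuracy by at most $C\eta|\varrho|$. By Step 2,
$$\mathrm{WGA}(\theta)\le A^*+C\eta|\varrho| .$$
Set $\eta=4\varepsilon$. By (9), excess at most $\varepsilon$ forces $|\varrho|\ge c_1$ for a constant $c_1>0$.

**Step 6: information.** In the base problem, the joint density of $(X,\tilde G=a)$ is at least $W_{aa}p_a\ge p_a/B^2$. By (8), the $\chi^2$ divergence of one perturbed observation from one base observation is at most $C_B\tau^2\eta^2$. The same bound holds for the Kullback–Leibler divergence.

Draw $\omega$ uniformly from the sphere. If the sample comes from the base problem, the learner's output is independent of $\omega$. By concentration on the sphere, the event $|\varrho|\ge c_1$ then has probability at most $2e^{-c_1^2(m-k+1)/2}$. If the sample comes from the perturbed problem, this event has probability at least $1/2$. The data processing inequality gives
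$$C_B\,n\,\tau^2\eta^2\ge\tfrac14c_1^2(m-k+1)-2\ln2 .$$
For $m\ge m_0$, this yields $n\ge c_Bm/(\tau\varepsilon)^2$. All problems in the family share $T$, the priors, the means and $\Sigma$, so revealing them does not affect the argument. ∎
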